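# Spurious Valleys and Clustering of Neural Networks: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pollaci (2023) established two theorems on the loss landscapes of neural networks. The first excludes spurious valleys when every hidden layer is as wide as its intrinsic dimension. The second gives three growth rates for the critical values of the error on a generic plane as the training inputs are translated to infinity. We give short, self-contained proofs of both at full strength. The first follows from one extremal choice, for every depth, with or without bias. The second follows from the least-squares decomposition of the error and a single genericity condition.

## 1. Introduction

The shape of a loss landscape governs how a network can be trained, and it also records which functions the network can express. Pollaci (2023) proved one main result on each of these themes. In this paper we simplify the proofs of both.

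The first result concerns *spurious valleys*, the path components of sub-level sets of the error that miss every global minimum.

**Theorem 1.1** (Pollaci)**.** *Suppose that the loss is convex and the error attains its minimum. If each hidden layer is at least as wide as its intrinsic dimension, there are no spurious valleys. With bias, one neuron fewer per layer suffices.*

The precise statement is Theorem 3.3. The original proof equips the spaces of representable functions with reproducing kernels, proves that certain feature maps are continuous, and raises their ranks layer by layer. It then adapts each step to networks with bias. We keep only the basic move of rewiring a redundant neuron, which comes from Venturi et al. (2019). We apply it once, at a point of the valley where the ranks are lexicographically largest.

The second result concerns networks with one hidden layer and activation $t\mapsto t^r$. Restrict the error to a generic plane in parameter space and translate the training inputs by $\delta$. Let the target be a polynomial of degree $d$. Let $m$ be its largest exponent other than $r$, or $0$ if there is none.

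**Theorem 1.2** (Pollaci)**.** *As $\delta\to+\infty$, each branch of critical values is asymptotic to a non-zero multiple of $\delta^{2\max\{r,d\}}$, $\delta^{2(m-1)}$ or $\delta^{2(m-2)}$. For a representable target, the last rate is replaced by the value $0$.*

The precise statement is Theorem 4.1, and here the simplification is larger. The original proof uses analytic sections of a projective closure, six lemmata on generic planes, and three-term expansions of products of power sums. We complete the square in the error before differentiating. The cancellations that those expansions track then never arise, and two short lemmata suffice.

### 1.1. Overview

Section 2 fixes notation. Sections 3 and 4 state the theorems and outline the arguments. Section 5 credits earlier work, and Section 6 concludes. The complete proofs are in Appendices A and B. They use no result of Pollaci (2023).

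## 2. Neural Networks

We work in the setting of Pollaci (2023).

### 2.1. Artificial Neural Networks

Fix a number $l\ge1$ of hidden layers, sizes $h_0,\dots,h_{l+1}$, and an activation function $\rho\colon\mathbb R\to\mathbb R$, applied coordinatewise. A *parameter* is a tuple $A=(A_0,\dots,A_l)$ of maps $A_k\colon\mathbb R^{h_k}\to\mathbb R^{h_{k+1}}$. The map $A_0$ is linear. The others are affine in a network *with bias* and linear in a network *without bias*. The network $\mathcal N$ sends $A$ to

$$\mathcal N_A=A_l\circ\rho\circ\dots\circ\rho\circ A_0 .$$

Functions of this form are called *representable*.

### 2.2. Training

A *training dataset* $\mathcal T$ is a finite subset of the graph of a target function. Given a loss $L$, the *error* is

$$err_{\mathcal T}(A)=\frac1{|\mathcal T|}\sum_{(i,o)\in\mathcal T}L\big(o,\mathcal N_A(i)\big).$$

### 2.3. Algebraic Setup

The *1-$h$-1 $r$-network* has bias, layer sizes $1,h,1$, and activation $\rho(t)=t^r$. With input weights $w_j$, output weights $o_j$ and bias $B$, it computes

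$$\mathcal N_A(t)=\Big(\sum_{j=1}^h o_jw_j^r\Big)t^r+B. \tag{1}$$

For this network we take the squared loss. The error is then a polynomial, which we extend to $\mathbb C^{2h+1}$.

A *2-plane* is a map $p(x,y)=ux+vy+k$ with $u,v,k\in\mathbb C^{2h+1}$ and $u,v$ independent. A statement holds for a *generic* 2-plane if it holds wherever some non-zero polynomial in $(u,v,k)$ does not vanish. It then also holds for almost every real plane.

## 3. Spurious Valleys

Put $\beta=1$ for a network with bias and $\beta=0$ for a network without.

**Definition 3.1.** A *spurious valley* is a path component of a set $\{A\mid err_{\mathcal T}(A)\le c\}$ that contains no global minimizer of $err_{\mathcal T}$.

**Definition 3.2.** Let $\mathcal C^0$ be the space of linear forms on $\mathbb R^{h_0}$. For $k\ge1$, let $\mathcal C^k$ be spanned by the functions $\rho\circ g$ with $g\in\mathcal C^{k-1}$, together with the constant $1$ if $\beta=1$. The *$k$-intrinsic dimension* is $\dim\mathcal C^k$.

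The following statement contains Theorems 3.7 and 3.10 of Pollaci (2023).

**Theorem 3.3** (Spurious valleys theorem)**.** *Let $L$ be convex in its second argument, and suppose that $err_{\mathcal T}$ attains its minimum. If $h_k+\beta\ge\dim\mathcal C^k$ for $k=1,\dots,l$, then there are no spurious valleys.*

### 3.1. Proof of Theorem 3.3 (sketch)

In a given valley, choose a point at which the dimensions spanned by the successive layers are lexicographically largest. The first layer that fails to span its space $\mathcal C^k$ would contain a redundant neuron, and rewiring that neuron would increase the dimension. So the last hidden layer spans $\mathcal C^l$, and a segment in the output weights leads to a global minimizer. Appendix A gives the details.

## 4. Clustering

Let $\mathcal N$ be the 1-$h$-1 $r$-network. Let the target $\psi(t)=\sum_j\alpha_jt^j$ be a real polynomial of degree $d$, with $d=0$ if $\psi=0$. Set

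$$m=\max\big(\{j\ne r\mid\alpha_j\neq0\}\cup\{0\}\big).$$

By (1), $\psi$ is representable exactly when $m=0$.

Fix distinct real inputs $\tau_1,\dots,\tau_N$. Let $\mathcal T_\delta$ be the training dataset for $\psi$ with inputs $\delta+\tau_1,\dots,\delta+\tau_N$. For a 2-plane $p$, put $f=err_{\mathcal T_\delta}\circ p$. The values over which the level curve of $f$ is singular form the set

$$S_{\mathcal T_\delta}=\{f(\xi)\mid \xi\in\mathbb C^2,\ f_x(\xi)=f_y(\xi)=0\}.$$

### 4.1. The Idea

By (1), the network performs linear regression on the feature $t^r$. Its error is therefore a sum of three terms: the optimal regression error, a multiple of the squared error in the slope, and the squared mean residual. Each cluster consists of the critical values at which one of these terms dominates.

### 4.2. The Clustering Theorem

**Theorem 4.1** (Clustering theorem)**.** *Let $r\ge2$, $h\ge3$ and $N\ge3$. For a generic 2-plane, let $\mathfrak s_\delta\in S_{\mathcal T_\delta}$ depend continuously on large $\delta$. As $\delta\to+\infty$, one of the following holds, with a constant $c_i\in\mathbb C^*$:*

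1. *$\mathfrak s_\delta\sim c_1\delta^{2\max\{r,d\}}$;*
2. *$\mathfrak s_\delta\sim c_2\delta^{2(m-1)}$;*
3. *$\mathfrak s_\delta=0$ if $\psi$ is representable, and $\mathfrak s_\delta\sim c_3\delta^{2(m-2)}$ otherwise.*

*More precisely, there is a finite set $\mathcal M$ of monomials in $\delta$ of these kinds, containing $0$ only if $\psi$ is representable, with the following property. For each $\eta>0$ and all large $\delta$, every $\mathfrak s\in S_{\mathcal T_\delta}$ satisfies*

$$|\mathfrak s-\mu(\delta)|\le\eta\,|\mu(\delta)|\quad\text{for some }\mu\in\mathcal M. \tag{2}$$

The first assertion is Theorem 4.4 of Pollaci (2023), whose proof follows $\mathfrak s_\delta$ along an analytic branch. Some such convention is needed, since an arbitrary selection could jump between clusters. Estimate (2) involves no choice of branch.

### 4.3. Proof of Theorem 4.1 (sketch)

Use the bias as the coordinate $y$ on the plane, and let $s(x,y)$ be the slope in (1), shifted by $\alpha_r$. A critical point with $s_x\ne0$ solves the regression problem, which gives item 3. On the curve $s_x=0$ there are two possibilities. If $s_y\to0$, the parameters converge, which gives item 1. If $s_y$ stays away from $0$, the equation $f_y=0$ makes the mean residual negligible, which gives item 2. Appendix B gives the details.

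## 5. Related Work

Building on Freeman & Bruna (2017), Venturi et al. (2019) introduced intrinsic dimension and excluded spurious valleys for one hidden layer. The strategy of freeing a dependent neuron, rewiring it, and finishing by convexity is theirs. Nguyen (2019; 2021) uses the same move, also one neuron at a time, for deep networks with a layer as wide as the dataset and under further assumptions on the activation. Pollaci (2023) obtained the deep version with intrinsic dimensions. Our contribution to that theorem is the extremal formulation, which removes the auxiliary constructions and treats both bias conventions at once.

For the clustering theorem, the only earlier proof we know is Pollaci's. We borrow two things from it: the split according to whether the Jacobian of slope and bias vanishes, and the Fermat polynomial as a witness of genericity. The split is an instance of the distinction between pure and spurious critical points (Trager et al., 2020), which Arjevani et al. (2025) apply to shallow polynomial networks. The decomposition of the error is the classical one from least squares.

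## 6. Conclusions and Future Work

Both theorems rest on elementary linear algebra: an exchange argument for the valleys, and an orthogonal projection for the clusters. The proof of Theorem 3.3 also covers population risk, a case left open by Pollaci (2023); see Remark A.1. It remains open whether the least-squares approach explains the clusters that Pollaci observed in deeper polynomial networks.

## A. Proof of Theorem 3.3

For $1\le k\le l$, let $\mathbf n^k$ be the column of the $h_k$ functions computed by layer $k$ after activation, followed by the constant $1$ if $\beta=1$. View $A_k$ as a matrix with $h_k+\beta$ columns, so that the next layer receives $A_k\mathbf n^k$. Let $F^k\subseteq\mathcal C^k$ be the span of the entries of $\mathbf n^k$, and put $F^0=\mathcal C^0$.

Let $K$ be a path component of a sub-level set. The tuple $(\dim F^1,\dots,\dim F^l)$ takes finitely many values, so we may choose $A\in K$ at which it is lexicographically largest. We claim that $F^k=\mathcal C^k$ for every $k$.

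Otherwise, take the least $k$ for which this fails. Then $\rho\circ g\notin F^k$ for some $g\in\mathcal C^{k-1}=F^{k-1}$. Since $\dim F^k<h_k+\beta$, there is a non-trivial relation $c^\top\mathbf n^k=0$. It cannot involve the constant alone, so we may assume $c_j=1$ for some $j\le h_k$.

Move $A_k$ along the segment

$$A_k-\theta\,(A_ke_j)\,c^\top,\qquad 0\le\theta\le1,$$

where $e_j$ is the $j$-th basis vector. This preserves $A_k\mathbf n^k$ and ends with column $j$ equal to zero. Neuron $j$ now has no effect on the output. Move its incoming weights along a segment until it computes $\rho\circ g$, which is possible because $g\in F^{k-1}$.

Neither move changes $\mathcal N_A$, so we remain in $K$. The spaces $F^1,\dots,F^{k-1}$ are unchanged. The space $F^k$ gains $\rho\circ g$ and loses nothing, since the old neuron was a combination of the other entries. This contradicts maximality and proves the claim.

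The output coordinates of every representable function lie in $\mathcal C^l=F^l$. Hence changing $A_l$ alone turns $A$ into a global minimizer. The error is convex in $A_l$, so the segment to this minimizer stays in the sub-level set. Thus $K$ contains a global minimizer. □

*Remark A.1.* The proof uses only that the error is a convex function of $\mathcal N_A$ and attains its minimum. It therefore applies to any finite population risk with convex loss whose minimum is attained. Continuity of $\rho$ is not needed. Taking for $K$ a path component of a fiber of $\mathcal N$, the same argument gives a path of non-increasing error from any parameter to a global minimizer.

## B. Proof of Theorem 4.1

We first remove the representable part of the target. On the plane $p$, put

$$g(t)=\psi(t)-\alpha_rt^r-\alpha_0,\qquad s=\sum_{j=1}^ho_jw_j^r-\alpha_r .$$

Thus $g=0$ if $m=0$, and otherwise $g$ has degree $m\ne r$. In both cases $D:=\max\{r,d\}=\max\{r,m\}$.

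Generically, the coefficient $v_*$ of $y$ in the bias $B$ is non-zero. We may then take $(x,B-\alpha_0)$ as coordinates on the plane, which does not affect critical values. Calling the new coordinates $\xi=(x,y)$, we have

$$f=\big\langle (s\,t^r+y-g(t))^2\big\rangle, \tag{3}$$

where $\langle\cdot\rangle$ averages over the inputs $t=\delta+\tau$, $\tau\in\{\tau_1,\dots,\tau_N\}$. The polynomial $s(x,y)$ has degree at most $r+1$ and does not depend on $\delta$. Let $\Gamma=\{s_x=0\}\subseteq\mathbb C^2$.

**Lemma B.1.** *For a generic 2-plane:*

*(i) There is a constant $C$ such that $|\xi|\le C(1+|s|)$ and $|\xi|\le C(1+|s_y|)$ on $\Gamma$.*

*(ii) The sets $P=\Gamma\cap\{s_y=0\}$ and $Q=\Gamma\cap\{s=0\}$ are finite. Moreover, $s\ne0$ on $P$ and $y\ne0$ on $Q$.*

*Proof.* Let $F(x,y,z)=z^{r+1}s(x/z,y/z)$. We impose the condition

$$F,\quad F_x,\quad yzF_y\quad\text{have no common zero in }\mathbb P^2_{\mathbb C}. \tag{G}$$

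Three ternary forms of given positive degrees have a common projective zero exactly when their resultant, a polynomial in their coefficients, vanishes (Cox et al., 2005, Chapter 3, §2). Here the resultant is a polynomial in $u,v,k$ and $1/v_*$. So (G) is generic as soon as one plane satisfies it. Take

$$w_1=o_1=x,\qquad w_2=o_2=y,\qquad w_3=1,\quad o_3=1+\alpha_r,\qquad B=y+\alpha_0,$$

with all other weights zero. Then $F=x^{r+1}+y^{r+1}+z^{r+1}$. A common zero has $x=0$ and $yz=0$, hence $x=y=z=0$. Thus this plane satisfies (G).

Now assume (G), and put $\bar s=F(x,y,0)$. If (i) fails, there are points $\xi_n\in\Gamma$ with $|\xi_n|\to\infty$ along which $s$ or $s_y$ is $o(|\xi_n|)$. We may assume that $\xi_n/|\xi_n|\to\zeta$. Then $\bar s_x(\zeta)=0$, so $\bar s(\zeta)\neq0$ by (G) at $z=0$. Euler's identity $(r+1)\bar s=x\bar s_x+y\bar s_y$ gives $\bar s_y(\zeta)\ne0$. Hence $s(\xi_n)$ and $s_y(\xi_n)$ have exact orders $|\xi_n|^{r+1}$ and $|\xi_n|^r$, a contradiction.

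By (i), $P$ and $Q$ are bounded algebraic subsets of $\mathbb C^2$, so they are finite. Finally, (G) at $z=1$ says that $ys_y\ne0$ on $Q$, which gives the rest of (ii). □

Next we solve the regression problem. Let $M$ and $V$ be the mean and variance of $t^r$ over the inputs. Let $at^r+b$ be the real least-squares fit to $g$, and let $E=\langle(g-at^r-b)^2\rangle$ be its error. Put

$$\sigma^2=\langle\tau^2\rangle-\langle\tau\rangle^2,\qquad \nu=\min_{\gamma_0,\gamma_1\in\mathbb R}\big\langle(\tau^2-\gamma_1\tau-\gamma_0)^2\big\rangle .$$

Both numbers are positive, because there are at least three distinct inputs.

**Lemma B.2.** *We have $M\sim\delta^r$ and $V\sim r^2\sigma^2\delta^{2r-2}$. If $m=0$, then $a=b=E=0$ for large $\delta$. If $m>0$, then*

$$a=O(\delta^{m-r}),\qquad b\sim\Big(1-\frac mr\Big)\alpha_m\delta^m,\qquad E\sim\frac{\nu}{4}\,m^2(m-r)^2\alpha_m^2\,\delta^{2(m-2)}.$$

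*Proof.* At each input, $\omega:=(t^r-\delta^r)/(r\delta^{r-1})$ tends to $\tau$. This gives the estimates for $M$ and $V$. In particular $V>0$ for large $\delta$, so the fit is unique, and the case $m=0$ follows.

For $m>0$, subtract from $g$ the fit that is tangent to it at $\delta$:

$$q(t)=g(t)-a_0t^r-b_0,\qquad a_0=\frac{g'(\delta)}{r\delta^{r-1}},\qquad b_0=g(\delta)-\frac{\delta g'(\delta)}r .$$

Then $a_0=O(\delta^{m-r})$, $b_0\sim(1-m/r)\alpha_m\delta^m$, and $q(\delta)=q'(\delta)=0$. Also $q^{(j)}(\delta)=O(\delta^{m-j})$ for $j\ge3$, while

$$q''(\delta)=g''(\delta)-(r-1)g'(\delta)/\delta\sim m(m-r)\alpha_m\delta^{m-2}.$$

By Taylor's formula, $\delta^{2-m}q(\delta+\tau)\to\kappa\tau^2$, where $\kappa=\frac12m(m-r)\alpha_m\neq0$.

Fit $\delta^{2-m}q$ in the basis $1,\omega$ of $\operatorname{span}(1,t^r)$. This basis tends to the independent pair $1,\tau$. So the coefficients of the fit converge, and its error tends to $\kappa^2\nu$. Since $g$ and $q$ have the same residual, $E\sim\kappa^2\nu\,\delta^{2(m-2)}$. Returning to the basis $1,t^r$ gives $a-a_0=O(\delta^{m-r-1})$ and $b-b_0=O(\delta^{m-1})$. □

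*Proof of Theorem 4.1.* The residual $g-at^r-b$ is orthogonal to $1$ and $t^r$. Hence (3) becomes

$$f=E+V(s-a)^2+R^2,\qquad R:=M(s-a)+y-b. \tag{4}$$

This is a polynomial identity, so it holds for complex $\xi$. With $\lambda=V(s-a)+MR$, the equations $f_x=f_y=0$ read

$$\lambda s_x=0,\qquad \lambda s_y+R=0. \tag{5}$$

Take any sequence $\delta\to+\infty$, with a critical point $\xi$ for each term. After passing to a subsequence, we are in one of three cases.

**Case 1: $\xi\in\Gamma$ and $s_y\to0$.** By Lemma B.1(i), $\xi$ is bounded, so a further subsequence converges to some $\xi_0\in P$. Dividing (3) by $\delta^{2D}$ gives

$$\frac f{\delta^{2D}}\longrightarrow\begin{cases}s(\xi_0)^2&\text{if }m<r,\\ \alpha_m^2&\text{if }m>r.\end{cases}$$

The limit is non-zero by Lemma B.1(ii). This is item 1.

**Case 2: $\xi\in\Gamma$ and $1/s_y$ is bounded.** Dividing the second equation of (5) by $s_y$ gives

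$$R=-\varepsilon(s-a),\qquad \varepsilon:=\frac V{M+1/s_y}=O(\delta^{r-2}).$$

By the definition of $R$, we get $s-a=(b-y)/(M+\varepsilon)$. Since $\varepsilon=o(M)$ and $\varepsilon^2=o(V)$, equation (4) yields

$$f=E+\frac{V+\varepsilon^2}{(M+\varepsilon)^2}(y-b)^2=E+\big(r^2\sigma^2+o(1)\big)\frac{(y-b)^2}{\delta^2}. \tag{6}$$

It remains to locate $y$. By Lemmata B.2 and B.1(i),

$$|s|\le|a|+\frac{|b|+|y|}{|M+\varepsilon|}\le O(\delta^{m-r})+O(\delta^{-r})\,|s|.$$

Thus $s=O(\delta^{m-r})$, and so $|\xi|=O(1+\delta^{m-r})$.

- If $m>0$, then $y=o(b)$ and $E=O(\delta^{2m-4})$. So (6) gives $f\sim\sigma^2(r-m)^2\alpha_m^2\,\delta^{2(m-1)}$.
- If $m=0$, then $\xi$ is bounded and $s\to0$. A further subsequence converges to some $(x_0,y_0)\in Q$, where $y_0\neq0$ by Lemma B.1(ii). Since $b=E=0$, equation (6) gives $f\sim r^2\sigma^2y_0^2\,\delta^{-2}$.

This is item 2.

**Case 3: $\xi\notin\Gamma$.** Then (5) gives $\lambda=R=0$, so $s=a$ and $f=E$. By Lemma B.2, this is item 3.

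Let $\mathcal M$ be the set of monomials obtained in the three cases. It is finite because $P$ and $Q$ are. If (2) failed for some $\eta$ along a sequence $\delta\to+\infty$, the subsequence found above would give a contradiction. This proves (2).

Finally, for small $\eta$ and large $\delta$, the closed discs in (2) are pairwise disjoint. By connectedness, a continuous branch $\mathfrak s_\delta$ stays in the disc of a single $\mu\in\mathcal M$. Letting $\eta\to0$ gives $\mathfrak s_\delta\sim\mu(\delta)$, or $\mathfrak s_\delta=0$ if $\mu=0$. □

### B.1. Observations on the Proof of Theorem 4.1

Neither observation is needed for the theorem.

*All three clusters occur.* By (G) at $[1:0:0]$, the equation $s(x,b)=a$ has degree $r+1$ in $x$. Its roots give critical points with value $E$.

The critical points on $\Gamma$ solve $s_x=f_y=0$. The leading forms $\bar s_x$ and $2\langle t^{2r}\rangle\bar s\,\bar s_y$ have no common projective zero. By Bézout's theorem there are $r(2r+1)$ solutions, and likewise $P$ has $r^2$ points, all counted with multiplicity.

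By (3), $\frac12\delta^{-D-r}f_y$ converges locally uniformly to $s\,s_y$ if $m<r$, and to $-\alpha_ms_y$ if $m>r$. Near $P$, this limit is $s_y$ times a non-vanishing function. The total multiplicity near an isolated solution is preserved under small perturbations (Griffiths & Harris, 1994, Chapter 5, §2). So exactly $r^2$ solutions approach $P$ and fall under Case 1. The other $r(r+1)$ stay away from $P$ and, by Lemma B.1(i), fall under Case 2. For $r=2$, these counts match the clusters of sizes 4 and 6 and the triple value $0$ in Example 4.1 of Pollaci (2023).

*The case distinction differs from the original one.* Appendix C of Pollaci (2023) assigns to item 1 every branch on $\Gamma$ along which the derivatives of $s$ have finite limits. That step invokes Lemma C.6 there, which fixes those limits before the plane is chosen, whereas in the application they depend on the plane. For $m<r$, the points of our Case 2 are bounded and yet satisfy item 2. Splitting according to whether $s_y\to0$ avoids this difficulty and leaves the statement of the theorem unchanged.
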